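# Sharp bounds for the transported area under the ROC curve when conditional exchangeability fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-analysis can transport the area under the ROC curve (AUC) to a target population if outcome risk given covariates is the same there as in the studies. We ask what the reported AUC alone says about the true AUC when this assumption fails. Suppose the covariate-specific odds ratios between the target and the studies, together with the null value one, differ by a factor of at most $\Gamma$. Because the AUC compares two people, the immediate bound on the change in its odds is $\Gamma^2$. We prove that the sharp bound is $\Gamma$. When the transported ROC curve is concave, as it is for a calibrated model, we obtain a narrower sharp interval in closed form. We give corresponding results for a known target prevalence and for a constant exponential tilt, and apply the bounds to published results on lung cancer screening.

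## 1 Introduction

Prediction models are often evaluated in studies whose participants differ from the people on whom the models will be used. Steingrimsson, Wen, Voter and Dahabreh [1], building on [2], showed how to combine such studies to estimate the AUC in a target population. Their main assumption is conditional exchangeability, which can fail when, for example, trial volunteers are healthier than others with the same measured covariates. For the sensitivity of a classifier, they relax it to a constant shift in the log odds of the outcome, which is determined by the target prevalence. They do not treat the AUC under this relaxation, and [3] lists that extension as future work. Without target outcomes, the constancy of the shift also cannot be verified.

Several related methods use individual-level data. The AUC can be estimated under a fully specified model for residual selection bias [4] or an identified parametric tilt [5]. Rambachan, Coston and Kennedy [6] allow the risk function to vary between pointwise limits, and obtain sharp bounds for true and false positive rates from linear-fractional programs. Choi, Kim and Kim [7] bound Brier risk differences under a bounded log odds shift. For the AUC itself, there are sharp bounds for binned data [8], and bounds under Hellinger shifts that treat a case–control pair as one observation [9]. For risk ratios, the bounding factor of Ding and VanderWeele [10] gives a sharp sensitivity analysis from the published estimate alone. We know of no such result for the AUC.

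In this manuscript we give one. We determine the range of the target AUC given the transported AUC and a bound on the violation of exchangeability, both for arbitrary markers and for markers with a concave ROC curve. We then combine the bounds across studies, and show that constant tilts can greatly understate how much the AUC may change.

## 2 Data and target parameters

We use the setting of [1]. The data source is $S\in\{0,1,\dots,K\}$, where $S=0$ is the target population, and $R=I(S\ne0)$. Covariates $X$ are observed in all sources, and a binary outcome $Y$ is observed when $R=1$. The model or marker $h(X)$ is fixed. We write $\operatorname{odds}(p)=p/(1-p)$. Expectations over $X$ refer to the target population.

For a risk function $g$ with values in $[0,1]$ and $0<\mathrm E[g(X)]<1$, let $A(g)$ be the AUC of $h$ when $X$ has its target distribution and $\Pr[Y=1\mid X]=g(X)$. Ties count one half. Define

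$$m(X)=\Pr[Y=1\mid X,R=1],\qquad m^*(X)=\Pr[Y=1\mid X,S=0].$$

The *transported AUC* $\psi=A(m)$ is the functional estimated in [1], apart from the convention for ties. The target parameter is $\psi^*=A(m^*)$. We assume $0<\psi<1$.

Let $T_\gamma(p)=e^\gamma p/(1-p+e^\gamma p)$, which adds $\gamma$ to the log odds of $p$. We use the following conditions.

* **A1. Bounded tilt.** $m^*(X)=T_{\gamma(X)}(m(X))$ for an unknown function with $a\le\gamma(X)\le b$, where $a\le0\le b$. We set $\Gamma=e^{b-a}$.
* **A2. Positivity.** $\Pr[R=1\mid X]>0$ almost surely in the target population.
* **A3. Concavity.** $\mathrm E[m(X)\mid h(X)]$ is nondecreasing in $h(X)$.

Exchangeability is the case $\Gamma=1$. If the target odds are between one and two times the study odds, then $\Gamma=2$. If they may be either halved or doubled, then $\Gamma=4$.

Condition A3 is used only where stated. It says that the transported ROC curve is concave. It involves only the observed data distribution, and it holds if $h$ is calibrated under the transported distribution. The true target ROC curve need not be concave.

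We call bounds *sharp* if, for all admissible $\psi$, $a$ and $b$, each value strictly between them equals $\psi^*$ for some distribution and marker that satisfy the assumptions and have transported AUC $\psi$.

## 3 Partial identifiability of the AUC

Under A1, the weight of each case changes by a factor in $[e^a,e^b]$ and that of each control by a factor in $[e^{-b},e^{-a}]$. The odds of sensitivity and of specificity therefore change by a factor of at most $\Gamma$. The same reasoning, applied to concordant and discordant pairs, gives $\Gamma^2$ for the AUC. The following theorem, proved in Appendix A, removes one factor.

**Theorem 1.** *If A1 and A2 hold, then*

$$\frac1\Gamma\le\frac{\operatorname{odds}(\psi)}{\operatorname{odds}(\psi^*)}\le\Gamma, \tag{1}$$

*and these bounds are sharp.*

Other ranking measures do need both factors. Let the highest-ranked fraction $\varepsilon^3$ of a population have risk $\varepsilon$, and let the rest have risk $\varepsilon^3$. As $\varepsilon\to0$, the average precision is asymptotic to $\varepsilon^2$. Multiplying the odds in the first group by $\Gamma$ makes it asymptotic to $\Gamma^2\varepsilon^2$.

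The populations we use to show that (1) is sharp have many cases at the very bottom of the ranking. Concavity excludes them, and in Appendix B we prove the following result.

**Theorem 2.** *If A1, A2 and A3 hold, then*

$$1-\psi^*+\frac{\psi^*}{\Gamma}\le\frac{\operatorname{odds}(\psi)}{\operatorname{odds}(\psi^*)}\le1-\psi^*+\Gamma\psi^*. \tag{2}$$

*Equivalently,*

$$B(\psi,\Gamma)\le\psi^*\le B(\psi,1/\Gamma),\qquad B(\psi,\Gamma)=\frac{2\psi}{1+\sqrt{1+4(\Gamma-1)\psi(1-\psi)}}. \tag{3}$$

*These bounds are sharp for every $\psi\in[1/2,1)$.*

The theorems give the size of violation needed to reduce the AUC from $\psi$ to a benchmark $t\in(0,\psi)$. The infimum of such $\Gamma$ is

$$\frac{\operatorname{odds}(\psi)}{\operatorname{odds}(t)}\quad\text{in general},\qquad 1+\frac{\psi-t}{(1-\psi)t^2}\quad\text{under A3}. \tag{4}$$

For the chance level $t=1/2$, these values are $\operatorname{odds}(\psi)$ and $2\operatorname{odds}(\psi)-1$.

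## 4 Bounds using knowledge of the prevalence in the target population

Now suppose that the target prevalence is known and that positivity holds for each study. Let $m_s(X)=\Pr[Y=1\mid X,S=s]$. Following [1], choose a constant $\tilde\gamma_s$ so that $\tilde m_s=T_{\tilde\gamma_s}(m_s)$ has the correct prevalence, and put $\psi_s=A(\tilde m_s)$, which we assume lies in $(0,1)$.

The next theorem shows that the error of $\psi_s$ is controlled by the variation of the true tilt, however large the tilt itself is. Both theorems in this section are proved in Appendix C.

**Theorem 3.** *Suppose that $m^*(X)=T_{\gamma_s(X)}(m_s(X))$ with $\sup\gamma_s-\inf\gamma_s\le\log\Gamma_s$, for $s=1,\dots,K$. Then*

$$\max_s\frac{\operatorname{odds}(\psi_s)}{\Gamma_s}\le\operatorname{odds}(\psi^*)\le\min_s\Gamma_s\operatorname{odds}(\psi_s). \tag{5}$$

*Every value strictly between these limits occurs for some distribution with the given $\psi_1,\dots,\psi_K$. If $\tilde m_s$ satisfies A3, then (3) also holds with $(\psi_s,\Gamma_s)$ in place of $(\psi,\Gamma)$.*

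If the interval in (5) is empty, the proposed values of $\Gamma_s$ are refuted. If they are all equal, the interval is centered, on the logit scale, at the midrange of the study-specific values.

When the prevalence is uncertain, one might vary the constant tilt and report how much the AUC moves. For a low-risk outcome, it can move very little.

**Theorem 4.** *If $m(X)\le M\le1$ and $\gamma$ is constant, then*

$$\bigl|\operatorname{logit}A(T_\gamma(m))-\operatorname{logit}\psi\bigr|\le\bigl|\log(1-M+Me^\gamma)\bigr|. \tag{6}$$

*The right-hand side cannot be reduced for any $\psi\in(0,1)$, $M\in(0,1]$ and $\gamma$.*

For example, if all risks are at most $0.2$, doubling everyone's odds changes the odds of the AUC by a factor of at most $1.2$. Doubling the odds of only some people can change them by a factor arbitrarily close to $2$, since the examples for Theorem 1 have arbitrarily small risks.

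## 5 Estimation of the bounds

The endpoints for $\psi^*$ in (1) and (3) are smooth increasing functions of $\psi$. Substituting a consistent estimator of $\psi$, such as the doubly robust estimator of [1], gives consistent estimators of the endpoints.

Let $[L_n,U_n]\subset(0,1)$ be a confidence interval for $\psi$. Whenever it covers $\psi$, the interval $[B(L_n,\Gamma),B(U_n,1/\Gamma)]$ contains the interval in (3) for every $\Gamma$. Its coverage is therefore simultaneous in $\Gamma$ and at least that of $[L_n,U_n]$. The same construction applies to (1).

## 6 Analysis using published results on lung cancer screening

In [1], a lung cancer risk model was evaluated in two trials and its AUC was transported to the screening-eligible US population. The doubly robust estimate was $0.689$, with standard error $0.016$. Table 1 evaluates the bounds at this estimate. The last column assumes A3, which we cannot check from the published summaries.

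**Table 1.** Bounds for the target AUC when the transported AUC is $0.689$.

| $\Gamma$ | Pairwise bound ($\Gamma^2$) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| 1.25 | 0.586 to 0.776 | 0.639 to 0.735 | 0.656 to 0.721 |
| 1.5 | 0.496 to 0.833 | 0.596 to 0.769 | 0.628 to 0.747 |
| 2 | 0.356 to 0.899 | 0.526 to 0.816 | 0.583 to 0.785 |
| 3 | 0.198 to 0.952 | 0.425 to 0.869 | 0.520 to 0.833 |

The pairwise bound excludes chance-level discrimination only up to $\Gamma\approx1.49$. The thresholds in (4) are $2.22$ and $3.43$. At the lower 95% Wald limit for $\psi$, they are about $1.9$ and $2.8$.

The reported sensitivity, specificity and positive predictive value imply a prevalence of about $0.08$. The lower bound for $\Gamma=2$ is nearly attained at that prevalence. Give risk one to the highest-ranked 3.024% of a population, and give the rest a common risk that makes the prevalence $0.08$. The AUC is $0.689$. Doubling the odds of the lowest-ranked 57% lowers it to $0.587$, compared with the bound $0.583$.

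## 7 Discussion

We found the exact range of the target AUC that is compatible with a transported AUC and a bounded violation of conditional exchangeability. In the worst case the AUC is no more fragile than sensitivity, and with a concave ROC curve it is strictly less fragile.

The logit scale has been recommended for meta-analysis of the AUC on the basis of simulations [11]. Theorem 1 gives a further reason to use it, since the worst-case error on that scale is the same at every value of the AUC. It also implies that, among populations differing only by a random intercept, the variance of the logit AUC is at most the variance of the intercept.

Our bounds are sharp given the AUC alone. The value of the prevalence, the full ROC curve or individual-level data can narrow them. We have not considered censored outcomes or joint bounds for two competing models.

## Appendix A. Proof for arbitrary markers

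Let $U$ be the percentile rank of $h(X)$ in the target population, with ties broken by independent randomization. Then $U$ is uniform on $(0,1)$. For a risk function $g$, put $\pi=\mathrm E[g]$. By the usual rank-sum identity, the masses of concordant and discordant case–control pairs are

$$C=\mathrm E[Ug]-\frac{\pi^2}2,\qquad D=\mathrm E[(1-U)g]-\frac{\pi^2}2. \tag{A.1}$$

Thus $C+D=\pi(1-\pi)$ and $A=A(g)=C/(C+D)$. Define

$$v=(1-\pi)A+\pi(1-A),\qquad\kappa=\pi(1-\pi)A(1-A).$$

If $\kappa>0$, differentiating (A.1) shows that the derivative of $\operatorname{logit}A=\log(C/D)$ in a direction $\dot g$ is

$$\frac{\mathrm E[(U-\pi)\dot g]}C-\frac{\mathrm E[(1-U-\pi)\dot g]}D=\frac{\mathrm E[(U-v)\dot g]}\kappa. \tag{A.2}$$

**Lemma 1.** *If $\kappa>0$, then $\mathrm E[(U-v)_+\,g(1-g)]\le\kappa$ and $\mathrm E[(v-U)_+\,g(1-g)]\le\kappa$.*

*Proof:* Replacing $U$ by $1-U$ replaces $v$ by $1-v$ and preserves $\kappa$, so it suffices to prove the first inequality. Put $w_1=\pi A$, $w_0=(1-\pi)(1-A)$ and $w=w_0+w_1=1-v$. Then $\kappa=w_0w_1$. Let

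$$I_1=\mathrm E[(U-v)_+g],\qquad I_0=\mathrm E[(U-v)_+(1-g)],$$

so that $I_0+I_1=w^2/2$.

We first show that $I_1\le ww_1$. Let $r=\mathrm E[gI(U\le v)]$. If $r\ge\pi(1-A)$, then $I_1\le w(\pi-r)\le ww_1$. Otherwise, since $g\le1$ and $U$ is uniform,

$$I_1=\mathrm E[(U-v)g]+\mathrm E[(v-U)_+g]\le\pi^2\left(A-\tfrac12\right)+\int_0^r(v-u)\,du.$$

As $r<\pi(1-A)\le v$, we may increase $r$ to $\pi(1-A)$. The right-hand side then equals $w_0w_1+w_1^2/2\le ww_1$.

Replacing $g$ by $1-g$ preserves $v$ and exchanges $w_0$ and $w_1$. Hence $I_0\le ww_0$ as well. With $\mu=2I_1/w^2$ and $\theta=w_1/w$, we have $\mu\le2\theta$ and $1-\mu\le2(1-\theta)$.

These inequalities imply $\mu(1-\mu)\le2\theta(1-\theta)$. For $\theta\le1/4$, the left side is at most $2\theta(1-2\theta)$. The case $\theta\ge3/4$ is symmetric, and otherwise the right side exceeds $1/4$. Finally, the Cauchy–Schwarz inequality gives

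$$\mathrm E[(U-v)_+g(1-g)]\le I_1-\frac{I_1^2}{w^2/2}=\frac{w^2}2\mu(1-\mu)\le w^2\theta(1-\theta)=\kappa.\qquad\square$$

**Proof of Theorem 1:** Let $g_\tau=T_{\tau\gamma(X)}(m(X))$ for $0\le\tau\le1$. Both $C$ and $D$ stay positive along this path, and $\dot g_\tau=\gamma g_\tau(1-g_\tau)$. We have

$$(U-v)\gamma\le b(U-v)_++|a|(v-U)_+.$$

By (A.2) and Lemma 1, the derivative of $\operatorname{logit}A(g_\tau)$ is at most $b-a$. In the same way it is at least $a-b$. Integration gives (1).

For sharpness, let $X=h(X)=U$ be uniform in every source, and take

$$m(u)=\varepsilon z\,I(u>1-\varepsilon)+\varepsilon(1-z)\,I(u<\varepsilon),\qquad z=\tfrac12+(1+\varepsilon)\left(\psi-\tfrac12\right). \tag{A.3}$$

For small $\varepsilon$, this is a risk function with prevalence $\varepsilon^2$ and AUC exactly $\psi$. When all cases lie in two end blocks of vanishing length, the AUC differs by $o(1)$ from the share of cases in the upper block. Tilting the upper block by $b$ and the lower by $a$ therefore gives $\operatorname{odds}(\psi^*)\to\Gamma\operatorname{odds}(\psi)$. Exchanging the tilts gives the other limit. Scaling the tilts by $\tau\in[0,1]$ gives all intermediate values. $\square$

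## Appendix B. Proof for concave ROC curves

The argument of Appendix A does not carry over, because a covariate-dependent tilt can destroy concavity. Instead, we show that an extreme tilt is constant on each side of one cut-point. Lemma 2 controls the effect on each side, and Lemma 3 solves the resulting finite-dimensional problem.

Write $\bar t=1-t$ and

$$\Psi(t,\lambda)=t+\lambda t^2/\bar t,\qquad 0<t<1,\ \lambda>0.$$

This function is increasing in both arguments, and (2) says that

$$\Psi(\psi^*,1/\Gamma)\le\operatorname{odds}(\psi)\le\Psi(\psi^*,\Gamma).$$

The equation $\Psi(t,\lambda)=\operatorname{odds}(\psi)$ is equivalent to

$$\psi-t=(\lambda-1)(1-\psi)t^2, \tag{B.1}$$

whose root in $(0,1)$ is $B(\psi,\lambda)$. Hence (2) and (3) are equivalent.

### B.1 A constant tilt within a block

For a risk function $m$ on an interval of ranks, define the outcome odds and the discordance probability of that block by

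$$O=\frac{\int m}{\int(1-m)},\qquad\delta=\frac{\iint_{u<u'}m(u)\{1-m(u')\}\,du\,du'}{\int m\int(1-m)}.$$

If $m$ is nondecreasing, then $\delta\le1/2$. Stars denote the same quantities for $m^*$.

**Lemma 2.** *Let $m$ be nondecreasing and bounded away from zero and one on a block, and let $m^*=T_\gamma(m)$ with $\gamma$ constant. Then*

$$|\log(O^*/O)|+|\log(\delta^*/\delta)|\le|\gamma|.$$

*Proof:* By exchanging $m$ and $m^*$, we may assume $\gamma\ge0$. Then $T_\gamma$ is concave and $m^*\ge m$, so $O\le O^*\le e^\gamma O$.

Put $o=\operatorname{odds}(m)$. Let $V_1,V_2$ be independent with density proportional to $m$, and let $W_1,W_2$ be independent with density proportional to $1-m$. Then

$$\delta=\frac O2\,\mathrm E\left[\frac1{o(\max(V_1,V_2))}\right]=\frac1{2O}\,\mathrm E\bigl[o(\min(W_1,W_2))\bigr].$$

The tilt multiplies $o$ by $e^\gamma$. Up to normalization, it multiplies both densities by the nonincreasing function $1/\{1+(e^\gamma-1)m\}$, so all four variables become stochastically smaller. The two representations give

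$$\frac{O^*}{e^\gamma O}\le\frac{\delta^*}\delta\le\frac{e^\gamma O}{O^*}.\qquad\square$$

### B.2 An inequality for two blocks

**Lemma 3.** *Let $p,q>0$ and $\delta_L,\delta_H\in(0,1/2]$ satisfy $pq\le4\delta_L\delta_H$. For $t\in(0,1)$ and $\alpha,\beta>0$, define*

$$d=pq+p\delta_L+q\delta_H,\qquad\Omega=\frac{(1+p)(1+q)}d-1,$$

$$F_t(\alpha,\beta)=\bar t+\alpha p(\bar t-\delta_L)+\beta q(\bar t-\delta_H)-\alpha\beta tpq.$$

*(i) If $\alpha,\beta\ge1$ and $F_t(\alpha,\beta)\le0$, then $\Omega\le\Psi(t,\alpha\beta)$.*

*(ii) If $\alpha,\beta\le1$, $t\ge1/2$ and $F_t(\alpha,\beta)\ge0$, then $\Omega\ge\Psi(t,\alpha\beta)$.*

*Proof:* Put $P=p(\bar t-\delta_L)$, $Q=q(\bar t-\delta_H)$ and $\Lambda=tpq-t^2d$. Direct expansion gives

$$\bar t\,d\,\{\Omega-\Psi(t,\alpha\beta)\}=F_t(\alpha,\beta)-(\alpha-1)(P-\Lambda)-(\beta-1)(Q-\alpha\Lambda). \tag{B.2}$$

The same identity holds with $(\alpha,P)$ and $(\beta,Q)$ exchanged.

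Since $\delta_H\ge pq/(4\delta_L)$,

$$t^2d\ge p\,\frac{t^2(q+2\delta_L)^2}{4\delta_L}\ge p\{t(q+2\delta_L)-\delta_L\}.$$

Consequently $P-\Lambda\ge p\bar t(1-2\delta_L)\ge0$, and by symmetry $Q\ge\Lambda$. Also $d\ge pq+2\sqrt{pq\delta_L\delta_H}\ge2pq$, so $\Lambda\le0$ when $t\ge1/2$.

These signs, with (B.2) and its symmetric version, prove the lemma in three *direct cases*:

* either part, when $\alpha=1$ or $\beta=1$;
* part (i), when $t\ge1/2$;
* part (ii), when $P\ge0$ or $Q\ge0$.

It remains to treat $t\in J$. In part (i), $J=(0,s_0)$ with $s_0=1/2$, and $P,Q>0$. In part (ii), $J=(s_0,1)$ with $s_0=1-\min(\delta_L,\delta_H)\ge1/2$, and $P,Q<0$.

*The extreme value of $\alpha\beta$.* For $s\in J$, let

$$\ell=\pm\sqrt{(\bar s-\delta_L)(\bar s-\delta_H)},$$

with the plus sign in (i) and the minus sign in (ii). Let $y=\ell+\sqrt{\ell^2+s\bar s}$ be the positive root of $y^2-2\ell y-s\bar s=0$. Define $\alpha_s,\beta_s>0$ by

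$$\alpha_sp(\bar s-\delta_L)=\beta_sq(\bar s-\delta_H),\qquad\alpha_s\beta_s=\frac{y^2}{s^2pq}.$$

Then $F_s(\alpha_s,\beta_s)=0$. For general $\alpha,\beta$, put $z=s\sqrt{\alpha\beta pq}$. By the arithmetic–geometric mean inequality, $sF_s(\alpha,\beta)$ is at least $s\bar s+2\ell z-z^2$ in (i), and at most that quantity in (ii). The hypotheses therefore imply

$$\alpha\beta\ge\alpha_t\beta_t\ \text{ in (i)},\qquad\alpha\beta\le\alpha_t\beta_t\ \text{ in (ii)}. \tag{B.3}$$

*Monotonicity.* Let $W=y^2/\bar s$. We claim that

$$\varphi(s)=\Psi(s,\alpha_s\beta_s)=s+\frac W{pq}$$

is nonincreasing on $J$. Primes will denote derivatives with respect to $\bar s$. For either sign of $\ell$,

$$\ell'=\frac{2\bar s-\delta_L-\delta_H}{2\ell}\ge1,\qquad\bar s-\tfrac12\le\ell\le\bar s.$$

Put $k=y/\bar s$ and $r=\ell/\bar s$, so that $r\le1$ and $k>r$. The quadratic defining $y$ is nonpositive at $\bar s$, so $k\ge1$.

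We have both $W=k^2\bar s$ and $W=s+2\ell k$. Differentiating these and eliminating $k'$ gives $(k-r)W'=2\ell'k^2-k-rk^2$. Therefore

$$(k-r)(W'-1)\ge(k-1)\{2k-r(k+1)\}\ge0.$$

Since $pq\le1$, it follows that $\varphi'=-1+W'/(pq)\ge0$. This proves the claim.

*Reduction to the direct cases.* Let $\mathcal Q$ be the region $\{\alpha,\beta\ge1\}$ in (i) and $\{0<\alpha,\beta\le1\}$ in (ii). We work in the coordinates $(\log\alpha,\log\beta)$, in which $\mathcal Q$ is a closed quadrant. The hypothesis on $F_t$ defines a convex set in these coordinates, because it reads

$$\frac{\bar t}{\alpha\beta}+\frac P\beta+\frac Q\alpha\le tpq\ \text{ in (i)},\qquad\alpha|P|+\beta|Q|+\alpha\beta tpq\le\bar t\ \text{ in (ii)}.$$

Suppose first that $(\alpha_t,\beta_t)$ is not interior to $\mathcal Q$. The segment joining it to $(\alpha,\beta)$ meets the boundary of $\mathcal Q$. At that point the hypothesis holds, a direct case applies, and the product lies between $\alpha\beta$ and $\alpha_t\beta_t$. The conclusion follows from (B.3) and the monotonicity of $\Psi$.

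Suppose instead that $(\alpha_t,\beta_t)$ is interior. Move $s$ from $t$ toward $s_0$, and stop at the first $s_1$ for which $(\alpha_s,\beta_s)$ is on the boundary of $\mathcal Q$. If this never happens, take $s_1=s_0$. In that event $\alpha_s\beta_s$ has a finite positive limit, so the pairs stay in a compact subset of $\mathcal Q$, and we take $(\alpha_{s_1},\beta_{s_1})$ to be a limit point.

In either event $F_{s_1}(\alpha_{s_1},\beta_{s_1})=0$ and a direct case applies at $s_1$. In (i) we have $s_1\ge t$, so

$$\Omega\le\varphi(s_1)\le\varphi(t)\le\Psi(t,\alpha\beta).$$

In (ii) we have $s_1\le t$, and all three inequalities are reversed. $\square$

### B.3 Proof of Theorem 2

*Step 1: reduction to one cut-point.* By (A.1), replacing $m$ and $m^*$ by their conditional means given $U$ changes neither AUC. The inequalities $T_a(m)\le m^*\le T_b(m)$ are preserved, because $T_a$ is convex and $T_b$ is concave. We may thus regard $m$, $m^*$ and $\gamma$ as functions on $(0,1)$, with $m$ nondecreasing by A3. We may also assume that $m$ is bounded away from zero and one, by truncating $m$, keeping $\gamma$ fixed and passing to the limit.

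The set $\{g:T_a(m)\le g\le T_b(m)\}$ is convex and weakly compact in $L^2(0,1)$, and $A$ is weakly continuous on it. It suffices to prove the lower bound in (3) for a minimizer $m^*$ and the upper bound for a maximizer. Write $t=A(m^*)$, and let $\pi^*$ and $v$ be computed from $m^*$. For a maximizer, $t\ge\psi\ge1/2$.

By (A.2) and first-order optimality, a minimizer equals $T_b(m)$ on $L=(0,v)$ and $T_a(m)$ on $H=(v,1)$, almost everywhere. For a maximizer the tilts are exchanged. Extremes of this threshold form are familiar for weighted means [12]. In both cases $m^*$ is nondecreasing within each block.

*Step 2: block coordinates.* Let $c_L,c_H$ be the case masses and $n_L,n_H$ the control masses of the blocks under $m$. Put $p=c_L/c_H$ and $q=n_H/n_L$, so that $pq=O_L/O_H$. After division by $c_Hn_L$, the total mass of case–control pairs is $(1+p)(1+q)$ and the discordant mass is $pq+p\delta_L+q\delta_H$. Thus $\Omega=\operatorname{odds}(\psi)$ in Lemma 3.

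Choose $\rho>0$ with $\operatorname{odds}(m)\le\rho$ on $L$ and $\operatorname{odds}(m)\ge\rho$ on $H$. The representations in the proof of Lemma 2 give $\delta_L\ge O_L/(2\rho)$ and $\delta_H\ge\rho/(2O_H)$. Hence $pq\le4\delta_L\delta_H$.

Define

$$G(x,y)=\bar t(1+x)(1+y)-xy=\frac{\bar t}t-t\left(x-\frac{\bar t}t\right)\left(y-\frac{\bar t}t\right).$$

Then

$$F_t(\alpha,\beta)=G(\alpha p,\beta q)-\alpha p\delta_L-\beta q\delta_H,\qquad G(p^*,q^*)=p^*\delta_L^*+q^*\delta_H^*, \tag{B.4}$$

where the second equality restates $A(m^*)=t$.

We claim that

$$i:=p^*-\bar t/t\ge0,\qquad j:=q^*-\bar t/t\ge0. \tag{B.5}$$

Let $f_1=p^*/(1+p^*)$ be the share of cases in $L$, and $f_0=q^*/(1+q^*)$ the share of controls in $H$, both under $m^*$. The length of $L$ is

$$\pi^*f_1+(1-\pi^*)(1-f_0)=v=\pi^*\bar t+(1-\pi^*)t.$$

Thus $f_1-\bar t$ and $f_0-\bar t$ have the same sign. Moreover,

$$\bar t=f_0f_1+f_1(1-f_0)\delta_L^*+f_0(1-f_1)\delta_H^*\le(f_0+f_1)/2.$$

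Both differences are therefore nonnegative, which is (B.5).

*Step 3: the lower bound.* For a minimizer, $p^*\ge p$ and $q^*\ge q$. Set

$$\alpha=\frac{p^*}p\max\left(1,\frac{\delta_L^*}{\delta_L}\right),\qquad\beta=\frac{q^*}q\max\left(1,\frac{\delta_H^*}{\delta_H}\right). \tag{B.6}$$

Then $\alpha,\beta\ge1$. Since $pq=O_L/O_H$, applying Lemma 2 to each block gives $\alpha\beta\le e^{b-a}=\Gamma$.

By (B.5), $G(\alpha p,\beta q)\le G(p^*,q^*)$. Also $\alpha p\delta_L\ge p^*\delta_L^*$ and $\beta q\delta_H\ge q^*\delta_H^*$. Hence $F_t(\alpha,\beta)\le0$ by (B.4), and Lemma 3(i) gives $\operatorname{odds}(\psi)\le\Psi(t,\Gamma)$.

*Step 4: the upper bound.* For a maximizer, $p^*\le p$ and $q^*\le q$. Use (B.6) with minima in place of maxima. Then $\alpha,\beta\le1$, and $\alpha\beta\ge1/\Gamma$ by Lemma 2. Put $\xi=p^*-\alpha p\ge0$ and $\zeta=q^*-\beta q\ge0$. By (B.4),

$$F_t(\alpha,\beta)\ge G(\alpha p,\beta q)-G(p^*,q^*)=t\{ij-(i-\xi)(j-\zeta)\}.$$

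The right-hand side is nonnegative if $\xi\le i$ or $\zeta\le j$, so suppose that $\xi>i$ and $\zeta>j$. All four discordance probabilities are at most $1/2$. Together with (B.4), this gives

$$\xi+\zeta\le p^*(1-2\delta_L^*)+q^*(1-2\delta_H^*)=i+j+2tij.$$

Also, $G(p^*,q^*)\ge0$ implies $t^2ij\le\bar t\le1$. Hence $(\xi-i)(\zeta-j)\le(tij)^2\le ij$. Thus $F_t(\alpha,\beta)\ge0$ in all cases, and Lemma 3(ii) gives $\operatorname{odds}(\psi)\ge\Psi(t,1/\Gamma)$.

*Step 5: sharpness.* Let $X=h(X)=U$ and

$$m(u)=\varepsilon^2(1-z)+\varepsilon z\,I(u>1-\varepsilon),\qquad z=(1+\varepsilon)(2\psi-1).$$

For small $\varepsilon$, this is a nondecreasing risk function with AUC exactly $\psi$. As $\varepsilon\to0$, the ranks of controls become uniform. The ranks of cases converge to a mixture of the uniform distribution, with weight $2(1-\psi)$, and a point mass at one.

Let $t=B(\psi,\Gamma)$, and tilt by $b$ below $t$ and by $a$ above $t$. In the limit, the controls remain uniform and cases below $t$ receive relative weight $\Gamma$. Therefore

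$$\psi^*\longrightarrow\frac{\psi+(\Gamma-1)(1-\psi)t^2}{1+2(\Gamma-1)(1-\psi)t}=t,$$

where the equality follows from (B.1). Taking $t=B(\psi,1/\Gamma)$ and exchanging the tilts gives the upper limit. Scaling the tilts gives all intermediate values. $\square$

## Appendix C. Proofs under the exponential tilt model

**Proof of Theorem 3:** The map $\gamma\mapsto\mathrm E[T_\gamma(m_s)]$ is continuous and nondecreasing, so $\tilde\gamma_s$ can be taken in $[\inf\gamma_s,\sup\gamma_s]$. Any other solution gives the same $\tilde m_s$ almost surely. Since

$$m^*=T_{\gamma_s(X)-\tilde\gamma_s}(\tilde m_s),$$

the pair $(\tilde m_s,m^*)$ satisfies A1 with $\Gamma\le\Gamma_s$. The proofs of Theorems 1 and 2 apply to any such pair of risk functions, which gives the bounds.

Now let $\operatorname{odds}(t)$ lie strictly between the limits in (5). Use (A.3) with a common $\varepsilon$, taking AUC $\psi_s$ for study $s$ and AUC $t$ for the target. All prevalences equal $\varepsilon^2$, so $\tilde\gamma_s=0$. The difference between the values of $\gamma_s$ on the two end blocks converges to $\operatorname{logit}t-\operatorname{logit}\psi_s$. Its absolute value is therefore below $\log\Gamma_s$ for small $\varepsilon$. On the middle block all risks are zero, and $\gamma_s$ may be given either value. $\square$

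**Proof of Theorem 4:** Put $M_\tau=T_\tau(M)$ and $g=T_\tau(m)/M_\tau\in[0,1]$. Dots will denote derivatives with respect to $\sigma=\log(1-M+Me^\tau)$. Since $d\sigma/d\tau=M_\tau$, we have $\dot g=g(1-g)$ and $\dot M_\tau=1-M_\tau$.

Compute $\pi$, $C$ and $D$ from $g$, and put $\eta=(1-M_\tau)\pi^2/2$ and $\mu_1=\mathrm E[g^2]/\mathrm E[g]$. By (A.1),

$$\operatorname{odds}A(T_\tau(m))=\frac{C+\eta}{D+\eta},\qquad\dot\eta=(1-2\mu_1)\eta.$$

The derivative of the logarithm of this ratio is

$$\frac{\dot CD-\dot DC+\eta Z}{(C+\eta)(D+\eta)},\qquad Z=\mathrm E[(2U-1)g(2\mu_1-g)]. \tag{C.1}$$

Lemma 1 and (A.2) give $|\dot CD-\dot DC|\le CD$. This also holds if $C$ or $D$ is zero, since that quantity then vanishes along the whole path.

Let $(U',g')$ be an independent copy of $(U,g)$. Symmetrization gives

$$Z=\tfrac12\mathrm E[\operatorname{sgn}(U-U')(g-g')(2\mu_1-g-g')].$$

If $\pi=1$, then $Z=0$. Otherwise, since $|g-g'|\le g(1-g')+g'(1-g)$,

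$$|Z|\le(C+D)\,\mathrm E|G_1+G_0-2\mu_1|.$$

Here $G_1$ and $G_0$ are independent, and have the distribution of $g$ weighted by $g$ and by $1-g$, respectively. They take values in $[0,1]$, and $G_1$ has mean $\mu_1$. Writing $\mu_0$ for the mean of $G_0$,

$$\mathrm E(G_1+G_0-2\mu_1)^2\le\mu_1(1-\mu_1)+\mu_0(1-\mu_0)+(\mu_1-\mu_0)^2=\mu_0+\mu_1-2\mu_0\mu_1\le1.$$

Thus $|Z|\le C+D$, and the derivative in (C.1) has absolute value at most one. Integrating in $\sigma$ proves (6).

To see that the bound cannot be reduced, raise the risk on one end block of (A.3) to $M$, and shorten that block to preserve its case mass. By continuity, $z$ can be adjusted by $o(1)$ to keep the AUC equal to $\psi$. The tilt multiplies the case mass of that block by $e^\gamma/(1-M+Me^\gamma)$, and that of the other block by $e^\gamma\{1+o(1)\}$. Equality in (6) is therefore approached as $\varepsilon\to0$. $\square$
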